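# How Fast Can an Element of an Identified Set Be Recovered? Sharp Rates for Nuisance Parameters in Instrumental Variables Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Santos (2011) estimates linear functionals in instrumental variables (IV) models by first estimating a convex set of nuisance functions and then selecting one of its elements. We determine the worst-case cost of the second step. Suppose the set lies in a Hölder ball and can be estimated with root mean square Hausdorff error $O(n^{-\beta})$, where $0<\beta\le 1/2$. For $\beta<1/2$, a recursive estimator recovers a fixed element at the rate $n^{-\beta}$ in $L^2$ and $(\log n/n)^{\beta}$ in the supremum norm, with the set measured in the same norm. For $\beta=1/2$ the rates are $(\log n/n)^{1/2}$ and $(\log^3 n/n)^{1/2}$. For each of these four rates we construct an IV model in which no choice of element and no estimator does better. The customary minimum norm element can be polynomially harder to estimate. In a regular IV model with a Lipschitz parameter space and a $\sqrt n$ estimable set, its minimax rates are $n^{-1/4}$ in $L^2$ and $n^{-1/6}$ in the supremum norm.

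**Keywords:** Instrumental variables, partial identification, minimax rates.

**JEL Codes:** C13, C14, C26.

## 1 Introduction

In the nonparametric IV model

$$Y=m_0(X)+\epsilon,\qquad E[\epsilon|Z]=0, \tag{1}$$

a functional $\langle\nu,m_0\rangle=\int\nu(x)m_0(x)dx$ equals $E[Y\theta(Z)]$ for every $\theta$ that solves

$$E[\theta(Z)|x]f_X(x)=\nu(x). \tag{2}$$

Equation (2) often has many solutions. Those in a compact convex class $\Theta$ form a convex identified set $\Theta_0$. Santos (2011) estimates $\Theta_0$ and then minimizes a strictly convex criterion over the estimate, the leading choice being $E[\theta^2(Z)]$. His Theorem 3.2 shows that Hausdorff consistency of the first step gives consistency of the second. (We use the numbering of the July 2010 draft.) The resulting element enters the influence function of his estimator of $\langle\nu,m_0\rangle$.

This paper asks how far that theorem can be strengthened. If the set can be estimated at the rate $n^{-\beta}$, how fast can one of its elements be estimated? Every solution of (2) is a valid nuisance parameter, so the econometrician may choose the target as well as the estimator. A lower bound must therefore hold for every such choice.

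Let $\Theta$ be a ball of functions on $[0,1]$ with integer smoothness $s\ge1$. The exact worst-case rates are as follows.

| Target | $L^2$, $\beta<\frac12$ | $L^2$, $\beta=\frac12$ | Supremum, $\beta<\frac12$ | Supremum, $\beta=\frac12$ |
|---|---|---|---|---|
| Minimum norm element | $n^{-\beta/2}$ | $n^{-1/4}$ | $n^{-\beta s/(2s+1)}$ | $n^{-s/(4s+2)}$ |
| Best element | $n^{-\beta}$ | $(\log n/n)^{1/2}$ | $(\log n/n)^{\beta}$ | $(\log^3n/n)^{1/2}$ |

Each entry is attainable in every IV model, as defined in Section 2, whose identified set is estimable at the rate $n^{-\beta}$ in the given norm. Each entry is also a lower bound in some such model. The rate for the set is an assumption. It follows from a polynomial minorant condition, whereas Santos's own assumptions are used to obtain a rate only in a weak pseudo-norm.

The second row is attained by a simple recursion. Split the sample in half, average the estimates from the two halves, and project the average onto the set estimated from the whole sample. The recursion does not use $\beta$, and it applies to convex identified sets outside the IV setting.

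The choice of element also matters for $\langle\nu,m_0\rangle$. In a regular class of IV models, no estimator has the minimum norm influence function with a remainder uniformly smaller than $n^{-1/4}$. With our element the remainder is $O_p((\log n/n)^{1/2})$.

Our analysis builds on Santos (2011) and on the Hausdorff rates of Chernozhukov et al. (2007). Later work on unidentified inverse problems mostly retains a minimum norm target and obtains rates from source conditions; see Florens et al. (2011), Babii and Florens (2017) and Bennett et al. (2022, 2023a, 2023b). Graham and Rotnitzky (2026) study how nonuniqueness affects the differentiability of the functional. We know of no earlier minimax analysis that also optimizes over the element.

In finite dimensions the question is easy, because the Steiner point is a Lipschitz function of a convex set. No Lipschitz selection exists in infinite dimensions (Vitale, 1985; Przesławski and Yost, 1989). The minimum norm point is Hölder continuous of order $1/2$, a classical fact (see Attouch and Wets, 1993) that gives the upper bounds in the first row. Our recursion combines subsample averaging (Breiman, 1996) with successive projections (Moreau, 1977), and its analysis uses a multilevel telescoping sum (Giles, 2008). Ahn et al. (2022) study a related tradeoff between accuracy and variability for convex optimization algorithms.

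Section 2 describes the setting and two examples. Section 3 develops the estimator, and Section 4 gives the lower bounds. Section 5 returns to the linear functional, and Section 6 concludes. Proofs are in the appendix.

## 2 Examples

For an integer $s\ge1$, let

$$\Theta_s\equiv\{\theta:[0,1]\to\mathbb R:\ \|\theta\|_\infty\le1,\ \theta^{(s-1)}\text{ exists and is 1-Lipschitz}\}.$$

The class $\Theta_1$ is the parameter space in Propositions 3.1 and 3.2 of Santos (2011), with $B=1$.

An *IV model* consists of a known $\nu\in L^2[0,1]$ and a family $\mathcal P$ of laws of $(Y,X,Z)$. We require of each $P\in\mathcal P$ that:

- $|Y|\le1$, and (1) holds for a square integrable $m_0$;
- $(X,Z)$ has a density $f$ on $[0,1]^2$ with $1/2\le f\le3/2$, and $Z$ is uniform;
- the following set, which collects the solutions of (2), is nonempty:

$$\Theta_0(P)\equiv\Big\{\theta\in\Theta_s:\int_0^1\theta(z)f(x,z)dz=\nu(x)\text{ for a.e. }x\Big\}.$$

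Let $p_j(x)=\cos(\pi jx)$ for $j\ge0$. Then $\Theta_0(P)$ is the zero set in $\Theta_s$ of the $\ell^2$-valued map

$$F_P(\theta)\equiv\Big(\frac{E[\theta(Z)p_j(X)]-\langle\nu,p_j\rangle}{1+j}\Big)_{j\ge0}.$$

The first example imposes a minorant condition of the kind used by Chernozhukov et al. (2007) and in the first theorem of Santos's appendix.

**Example 2.1.** Fix either $\|\cdot\|_2$ or $\|\cdot\|_\infty$, and let $0<\beta\le1/2$. Consider an IV model in which, for some constant $C$,

$$\operatorname{dist}(\theta,\Theta_0(P))\le C|F_P(\theta)|^{2\beta}\quad\text{for all }\theta\in\Theta_s,\ P\in\mathcal P. \tag{3}$$

Smaller values of $\beta$ allow weaker separation of the set from its complement. ■

The second example is a regular special case.

**Example 2.2.** Fix an integer $J$, a radius $r>0$ and a constant function $\nu$. Let $\mathcal R(J,r,\nu)$ contain all laws as above with two further properties. First, $f(x,z)=\sum_{j=0}^Jp_j(x)g_j(z)$ for some unknown functions $g_j$, so that $F_P$ takes values in $\mathbb R^{J+1}$. Second, $F_P(\Theta_s)$ contains the ball of radius $r$ about zero.

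Here (2) reduces to $J+1$ linear equations that satisfy a uniform Slater condition. The function $m_0$ is not identified, since $p_{J+1}$ may be added to it. ■

## 3 Nuisance Parameter

This section does not use the IV structure. A *selection* is a map $\vartheta$ with $\vartheta(P)\in\Theta_0(P)$ for all $P\in\mathcal P$. Its minimax risk is

$$\mathfrak R_n(\vartheta)\equiv\inf_{\hat\theta}\sup_{P\in\mathcal P}\big(E_P\|\hat\theta-\vartheta(P)\|^2\big)^{1/2}.$$

### 3.1 The Estimator

**Assumption 3.1.** (i) $W_1,W_2,\dots$ are i.i.d. with law $P\in\mathcal P$; (ii) $\Theta$ is a compact convex subset of a Banach space, and each $\Theta_0(P)\subseteq\Theta$ is nonempty, closed and convex; (iii) one of the following holds:

- **(H)** The space is a Hilbert space.
- **(S)** The space is $C(\mathcal Z)$ with the supremum norm, $\mathcal Z\subset\mathbb R^{d_z}$ is compact, and the members of $\Theta$ satisfy a common Hölder condition.

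**Assumption 3.2.** (i) For each $n\ge1$, $\hat\Theta_n=\hat\Theta_n(W_1,\dots,W_n)$ is a measurable, nonempty, closed and convex subset of $\Theta$; (ii) for some $C<\infty$ and $0<\beta\le1/2$,

$$\sup_{P\in\mathcal P}E_P\big[d_H^2(\hat\Theta_n,\Theta_0(P))\big]\le C^2n^{-2\beta}\quad\text{for all }n\ge1.$$

Here $d_H$ is the Hausdorff distance for the norm of the space. An IV model satisfies Assumption 3.1 with $\Theta=\Theta_s$ under either $\|\cdot\|_2$ or $\|\cdot\|_\infty$. Convexity of $\hat\Theta_n$ costs nothing, since taking a closed convex hull does not increase the Hausdorff distance to a convex set.

We define statistics $\xi_k=\xi_k(W_1,\dots,W_{2^k})$ recursively. Let $\xi_0$ be a point of $\hat\Theta_1$ nearest to some fixed element of $\Theta$. For $k\ge1$, set

$$\begin{aligned}
\bar\xi_{k-1}&\equiv\tfrac12\big\{\xi_{k-1}(W_1,\dots,W_{2^{k-1}})+\xi_{k-1}(W_{2^{k-1}+1},\dots,W_{2^k})\big\},\\
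\xi_k&\in\arg\min_{\theta\in\hat\Theta_{2^k}}\|\theta-\bar\xi_{k-1}\|.
\end{aligned} \tag{4}$$

Ties are broken by a fixed measurable rule, which exists by the measurable maximum theorem. The estimator and its target are

$$\hat\theta_n\equiv\xi_{\lfloor\log_2n\rfloor},\qquad\theta^*(P)\equiv\lim_{k\to\infty}E_P[\xi_k].$$

### 3.2 Rates of Convergence

Define

$$\rho_n\equiv\begin{cases}n^{-\beta}&\text{under (H) with }\beta<1/2,\\(\log n/n)^{1/2}&\text{under (H) with }\beta=1/2,\\(\log n/n)^{\beta}&\text{under (S) with }\beta<1/2,\\(\log^3n/n)^{1/2}&\text{under (S) with }\beta=1/2.\end{cases} \tag{5}$$

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, the limit $\theta^*(P)$ exists and belongs to $\Theta_0(P)$. Moreover, for $n\ge2$,*

$$\sup_{P\in\mathcal P}\big(E_P\|\hat\theta_n-\theta^*(P)\|^2\big)^{1/2}\lesssim\rho_n.$$

By convexity, averaging two points near $\Theta_0$ gives a point near $\Theta_0$. The projection in (4) therefore moves its argument only by the order of the set estimation error. The large moves are made on small blocks of data, and there are enough such blocks for their noise to average out.

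**Proposition 3.1.** *Example 2.1 admits a set estimator satisfying Assumption 3.2. So does Example 2.2, with $\beta=1/2$ and in both norms. Hence Theorem 3.1 applies to both examples.*

**Remark 3.1.** The target $\theta^*(P)$ is nonrandom and does not depend on $n$. It does depend on the norm and on the sequence of set estimators. It may also differ between two laws with the same identified set, and Proposition 4.1 shows that this cannot be avoided in general. ■

**Remark 3.2.** Convexity of $\Theta_0$ cannot be dropped. Let $W_i\sim N((\cos2\alpha,\sin2\alpha),I)$ and $\Theta_0=\{\pm(\cos\alpha,\sin\alpha)\}$. This set is $\sqrt n$ estimable. If a selection were uniformly consistently estimable, it would be a uniform limit of expectations of bounded statistics. It would then be a continuous square root on the unit circle, which does not exist. ■

### 3.3 Computational Aspects

The recursion solves fewer than $2n$ convex programs, and each observation enters at most $1+\log_2n$ of them. Suppose the set estimates have the form in Section 3.4 of Santos (2011) and the norm is $\|\cdot\|_2$. Each program is then his quadratically constrained problem (37), with objective $\|\theta-\bar\xi_{k-1}\|_2^2$.

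## 4 Lower Bounds

In all the laws constructed for this section, $\nu$ is constant and $Y$ is a symmetric random sign independent of $(X,Z)$. The derivatives of $f$ in $x$ of each order are uniformly bounded. These laws meet the distributional conditions of Proposition 3.1 in Santos (2011), and they meet his Assumption 4.1(i) with $\tilde v=0$.

### 4.1 Arbitrary Elements

Theorem 3.1 cannot be improved in any of its four cases, including the powers of the logarithm.

**Theorem 4.1.** *Fix an integer $s\ge1$, a number $0<\beta\le1/2$, and either $\|\cdot\|_2$ or $\|\cdot\|_\infty$. There are an IV model satisfying Assumption 3.2 in that norm and a constant $c>0$ such that, for all large $n$,*

$$\inf_{\vartheta}\mathfrak R_n(\vartheta)\ge c\rho_n.$$

*The infimum is over all selections, which may depend on $n$.*

The models in the proof have many unknown first stage coefficients. The error in estimating the set depends on the average error in these coefficients. Any element of the set must track a fixed share of them individually, so its error depends on their mean square or their maximum. When $\beta=1/2$, this cost is incurred at each of about $\log n$ scales.

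These models are built for the purpose and use restrictions across first stage equations. They establish the limit of any general theorem, and particular models may allow faster rates.

### 4.2 The Minimum Norm Element

Let $\theta^\dagger(P)$ minimize $E[\theta^2(Z)]=\|\theta\|_2^2$ over $\Theta_0(P)$.

**Theorem 4.2.** *Fix an integer $s\ge1$ and $0<\beta\le1/2$.*

*(i) In every IV model satisfying Assumption 3.2 in either norm, $\mathfrak R_n(\theta^\dagger)\lesssim n^{-\beta/2}$ under $\|\cdot\|_2$ and $\mathfrak R_n(\theta^\dagger)\lesssim n^{-\beta s/(2s+1)}$ under $\|\cdot\|_\infty$.*

*(ii) There is an IV model satisfying Assumption 3.2 in both norms in which both rates are exact. When $\beta=1/2$, one may take $\mathcal R(2,r,\nu)$ for suitable constants $r,\nu>0$.*

Another fixed criterion does not remove the polynomial loss.

**Proposition 4.1.** *Fix an integer $s\ge1$ and $0<\beta\le1/2$. There is an IV model, satisfying Assumption 3.2 in both norms, in which every selection of the form $\vartheta(P)=\mathcal S(\Theta_0(P))$ obeys*

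$$\mathfrak R_n(\vartheta)\gtrsim n^{-\beta(2s+1)/(2s+2)}\ \text{ under }\|\cdot\|_2,\qquad\mathfrak R_n(\vartheta)\gtrsim n^{-\beta s/(s+1)}\ \text{ under }\|\cdot\|_\infty.$$

The law of $(Y,Z)$ is the same throughout this model. The proposition therefore covers the unique minimizer of any criterion that depends on $P$ only through that law.

**Remark 4.1.** The shape of $\Theta$ matters. If $\Theta$ is a Hilbertian Sobolev ball, as in Santos's simulations, then $\Theta_0$ is symmetric about its element of least Sobolev norm. Centers of symmetric convex sets are 1-Lipschitz in $d_H$, so that element can be estimated without loss. ■

## 5 The Linear Functional

Consider $P\in\mathcal R(J,r,\nu)$, and let $\bar m_P$ be the $L^2[0,1]$ projection of $m_0$ on the span of $p_0,\dots,p_J$. For an estimator $T_n$ and a selection $\vartheta$, define the remainder

$$R_n(T_n,\vartheta)\equiv\sqrt n\{T_n-\langle\nu,m_0\rangle\}-\frac1{\sqrt n}\sum_{i=1}^n\vartheta(P)(Z_i)\{Y_i-\bar m_P(X_i)\}.$$

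Santos (2011, equation (151)) obtains an expansion of this form with an $o_p(1)$ remainder. His expansion uses a different solution of (1) in place of $\bar m_P$. Both solutions vanish at the laws used in part (i) below, so that part applies to his expansion too.

**Theorem 5.1.** *(i) Let $r,\nu$ be as in Theorem 4.2(ii). There is $c>0$ such that, for all large $n$ and every estimator $T_n$,*

$$\sup_{P\in\mathcal R(2,r,\nu)}P\big(|R_n(T_n,\theta^\dagger)|\ge cn^{-1/4}\big)\ge c.$$

*(ii) In any class $\mathcal R(J,r,\nu)$, let $\theta^*$ be the target of Theorem 3.1 under $\|\cdot\|_2$. There is an estimator $T_n$ with $R_n(T_n,\theta^*)=O_p((\log n/n)^{1/2})$ uniformly over the class.*

Theorem 5.1 concerns the accuracy of the linear expansion. It makes no efficiency claim, and the asymptotic variance under $\theta^*$ may exceed that under $\theta^\dagger$.

## 6 Conclusion

Suppose a convex identified set in a Hölder ball is estimable at the rate $n^{-\beta}$, with $\beta\le1/2$. Recovering one of its elements then costs at most the logarithmic factors in (5), and each of those factors is necessary in some IV model. Insisting on the minimum norm element can cost a power of $n$, even with three moment equations and a Slater condition. We leave open the exact rate for the best element within Example 2.2, where the logarithms may be removable.

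## APPENDIX A - Notation and Definitions

| Symbol | Meaning |
|---|---|
| $a\lesssim b$ | $a\le Cb$, where $C$ does not depend on $n$, $P$, the selection or the index $L$ below |
| $a\asymp b$ | $a\lesssim b$ and $b\lesssim a$ |
| $\operatorname{rms}(U)$ | $(E[U^2])^{1/2}$ |
| negligible | $O(n^{-k})$ for every $k$ |
| $\psi$ | a fixed smooth function with compact support in $(0,1)$, $\int\psi=0$ and $\Vert\psi^{(s)}\Vert_\infty=1$ |
| bump on $(z_0,z_0+w)$ | the function $z\mapsto w^s\psi((z-z_0)/w)$ |

A bump of width $w$ has height of order $w^s$ and at most $w^s$. Its $L^2$ norm is of order $w^{s+1/2}$. For bumps $\psi_i$ on disjoint intervals of width at most $1/4$, the function $1/2+\sum_ic_i\psi_i$ belongs to $\Theta_s$ if and only if $\max_i|c_i|\le1$.

## APPENDIX B - Proofs of Results

**Proof of Theorem 3.1:** Fix $P$. Write $d_k=d_H(\hat\Theta_{2^k},\Theta_0)$, $e_k=\operatorname{rms}(d_k)$ and $\mu_k=E[\xi_k]$. For $k\ge1$, let $U_k=\xi_k-\bar\xi_{k-1}$ and $b_k=e_{k-1}+e_k\lesssim2^{-k\beta}$.

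We have $\operatorname{dist}(\xi_k,\Theta_0)\le d_k$. Since the distance to a convex set is a convex function,

$$\operatorname{dist}(\mu_k,\Theta_0)\le e_k,\qquad\operatorname{rms}\big(\operatorname{dist}(\bar\xi_{k-1},\Theta_0)\big)\le e_{k-1}.$$

By (4), $\|U_k\|\le\operatorname{dist}(\bar\xi_{k-1},\Theta_0)+d_k$, and so $\operatorname{rms}(\|U_k\|)\le b_k$. Also $\mu_k-\mu_{k-1}=E[U_k]$. Hence $\mu_k$ converges to some $\theta^*\in\Theta_0$, and

$$\|\mu_k-\theta^*\|\le\sum_{j>k}b_j\lesssim2^{-k\beta}. \tag{6}$$

It remains to bound $\xi_k-\mu_k$.

*Case (H).* Let $\Pi$ be the projection onto a closed convex set $K$. For any $x$ and $y$, we have $\langle x-\Pi x,\Pi x-\Pi y\rangle\ge0$. With $t=\|x-\Pi x\|$, this gives

$$\|x-y\|^2\ge\|\Pi x-y\|^2+t^2-2t\operatorname{dist}(y,K)\ge\|\Pi x-y\|^2-\operatorname{dist}^2(y,K).$$

Take $K=\hat\Theta_{2^k}$, $x=\bar\xi_{k-1}$ and $y=\mu_{k-1}$, and note that $\operatorname{dist}(y,K)\le e_{k-1}+d_k$. The two halves of the sample are independent, so $v_k\equiv E\|\xi_k-\mu_k\|^2$ satisfies

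$$v_k\le E\|\xi_k-\mu_{k-1}\|^2\le\tfrac12v_{k-1}+b_k^2.$$

As $v_0$ is bounded, $v_k\lesssim2^{-k}\sum_{j=0}^k2^{j(1-2\beta)}$. Together with (6), this proves the claim.

*Case (S).* Let $k=\lfloor\log_2n\rfloor$ and $U_0=\xi_0$. Unrolling (4) gives $\xi_k=\sum_{j=0}^k\bar U_j$, where $\bar U_j$ is an average of $2^{k-j}$ independent copies of $U_j$.

By the Hölder condition there is a finite set $\mathcal G\subset\mathcal Z$ with $\log(2|\mathcal G|)\lesssim\log n$ such that $\|u\|_\infty\le\max_{\mathcal G}|u|+1/n$ for all $u\in\Theta-\Theta$.

Nemirovski's inequality (Dümbgen et al., 2010) states that independent centered vectors $V_i\in\mathbb R^p$ satisfy $E\|\sum_iV_i\|_\infty^2\le C\log(2p)\sum_iE\|V_i\|_\infty^2$, with $C$ universal. We bound each $\bar U_j-E[\bar U_j]$ on $\mathcal G$ by this inequality or by the triangle inequality, whichever is better:

$$\operatorname{rms}(\|\xi_k-\mu_k\|_\infty)\lesssim\frac1n+\sum_{j=0}^k2^{-j\beta}\min\Big\{1,\Big(\frac{2^j\log n}n\Big)^{1/2}\Big\}.$$

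The terms with $2^j\ge n/\log n$ sum to $O((\log n/n)^\beta)$. So do the remaining terms when $\beta<1/2$. When $\beta=1/2$, each of the $O(\log n)$ remaining terms equals $(\log n/n)^{1/2}$. Adding (6) completes the proof. ■

The next lemma is a special case of the error bound of Robinson (1975).

**Lemma B.1.** *Let $K$ be a convex set of diameter $d$ in a normed space, and let $F:K\to\mathbb R^p$ be affine. If $F(K)$ contains the closed ball of radius $r$ about zero, then $\operatorname{dist}(x,F^{-1}(0))\le d|F(x)|/r$ for all $x\in K$.*

**Proof:** If $y=F(x)\ne0$, choose $x'\in K$ with $F(x')=-ry/|y|$. Then $(rx+|y|x')/(r+|y|)$ is a zero of $F$ within the stated distance of $x$. ■

**Proof of Proposition 3.1:** Lemma B.1 shows that Example 2.2 satisfies (3) with $\beta=1/2$ in both norms. It therefore suffices to treat Example 2.1.

The members of $\Theta_s$ have uniformly bounded first derivatives, and

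$$\theta(z)=\theta(1)-\int_0^1\theta'(t)1\{z\le t\}dt. \tag{7}$$

Let $\hat F$ be the sample analogue of $F_P$. Let $\mathbb G(t)$ be the centered sample mean of $1\{Z\le t\}(p_j(X)/(1+j))_{j\ge0}$, so that $E|\mathbb G(t)|^2\le2/n$. By (7),

$$A_n\equiv\sup_{\Theta_s}|\hat F-F_P|\lesssim|\mathbb G(1)|+\int_0^1|\mathbb G(t)|dt,$$

and hence $E[A_n^2]\lesssim1/n$.

The space $C(\Theta_s,\ell^2)$ is separable, so we may fix a sequence of laws in $\mathcal P$ whose maps are dense in $\{F_P:P\in\mathcal P\}$. Let $\hat P$ be the first law in the sequence that minimizes $\sup|\hat F-F_{\hat P}|$ to within $n^{-1/2}$, and put $\hat\Theta_n=\Theta_0(\hat P)$. Applying (3) at both $P$ and $\hat P$ gives

$$d_H(\hat\Theta_n,\Theta_0(P))\le C(2A_n+n^{-1/2})^{2\beta}.$$

Since $2\beta\le1$, Jensen's inequality yields Assumption 3.2. ■

The lower bounds use standard testing inequalities; see Tsybakov (2009, Chapter 2). In these constructions $Y$ is an independent sign, so we identify a law with the density of $(X,Z)$.

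**Lemma B.2.** *Let $f,f'\ge1/2$ be densities with $n\|f-f'\|_2^2\le1$. Then the laws of the two samples satisfy $\int\min(dP^n,dP'^n)\ge1/4$. For any estimator $T$ and any points $u,u'$ of a normed space,*

$$E_f\|T-u\|^2+E_{f'}\|T-u'\|^2\ge\|u-u'\|^2/8.$$

**Proof:** We have $\int\sqrt{ff'}\ge1-\|f-f'\|_2^2/4$, so the affinity of the two samples is at least $3/4$. The overlap is at least half the squared affinity. The second claim follows from $\|T-u\|^2+\|T-u'\|^2\ge\|u-u'\|^2/2$. ■

We next show how to assemble finite estimation problems into one IV model. A *stage* with index $L$ consists of an integer $N$, a finite set $\mathcal A\subset[-N^{-1/2},N^{-1/2}]^N$ and nonempty sets $K(a)$, $a\in\mathcal A$, with the following properties.

- **(a)** $K(a)=\Theta_s\cap V(a)$, where $V(a)$ is a finite dimensional affine space of continuous functions. These functions have integral $1/2$ and equal $1/2$ on $[1/2,1]$.
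- **(b)** $K(a)\subseteq B_L\equiv\{\theta\in\Theta_s:\|\theta-1/2\|_\infty\le2^{-L}\}$.
- **(c)** There is a measurable map $\hat K$ from $\mathbb R^N$ to the nonempty closed convex subsets of $B_L$ with the following property. For any $a\in\mathcal A$, any $h>0$ and any random vector $\hat a$ with $P(|\hat a_i-a_i|\ge u)\le2e^{-u^2/h^2}$ for all $i$ and $u>0$,
$$\operatorname{rms}\big(d_H(\hat K(\hat a),K(a))\big)\le Ch^{2\beta}.$$

Divide $(1/2,1)$ into $N$ equal intervals. Let $\chi_i$ equal $\sqrt N$ on the left half of the $i$th interval, $-\sqrt N$ on its right half, and zero elsewhere. Let $\chi_0=1_{(1/2,3/4)}-1_{(3/4,1)}$. For $a\in[-N^{-1/2},N^{-1/2}]^N$, define the density

$$f^\circ_a(x,z)\equiv1+\frac18\Big\{p_1(x)\sum_{i=1}^Na_i\chi_i(z)+2^{-L}p_2(x)\chi_0(z)\Big\}.$$

Then $\|f^\circ_a-f^\circ_{a'}\|_2=|a-a'|/16$.

**Lemma B.3.** *Suppose a stage is given for each $L\ge L_0\ge1$, with a common constant in (c). Then there is an IV model $\{f_{L,a}\}$ with $\nu=1/2$ that satisfies Assumption 3.2. The law $f_{L,a}$ has identified set $K(a)$, and $\|f_{L,a}-f_a^\circ\|_\infty\le2^{-L^2}$.*

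**Proof:** Take the residuals of $p_0,p_1,\dots$ after projection on the linear span of $V(a)$. Rescale them to obtain functions $u_1,u_2,\dots$ that are bounded by one and whose span is dense in $V(a)^\perp$. Set

$$f_{L,a}(x,z)=f_a^\circ(x,z)+\frac{2^{-L^2}}8\sum_{k\ge1}2^{-k}p_{k+2}(x)u_k(z).$$

This density lies in $[1/2,3/2]$ and has a uniform $Z$ marginal. Its derivatives in $x$ of each order are uniformly bounded.

By orthogonality of the $p_j$, a function $\theta\in\Theta_s$ solves (2) if and only if $\int\theta=1/2$ and $\theta$ is orthogonal to $\sum_i a_i\chi_i$, to $\chi_0$ and to every $u_k$. The integral condition and orthogonality to the $u_k$ together say that $\theta\in V(a)$. The other two conditions then follow from (a). Hence the identified set is $K(a)$.

To estimate it, note that $32E[p_1(X)\chi_i(Z)]=a_i$ and $32E[p_2(X)\chi_0(Z)]=2^{-L}$. Let $\hat a_i$ be the sample analogue of the first expression, truncated to $[-N^{-1/2},N^{-1/2}]$. Its summands have bounded variance and are bounded by $32\sqrt N$. Bernstein's inequality gives the tail bound in (c), with $h\asymp n^{-1/2}$, for $u\le2N^{-1/2}$. Larger deviations are impossible after truncation.

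Round the sample analogue $\hat\ell$ of the second expression to the nearest point $2^{-\hat L}$ of $\{2^{-l}:l\ge L_0\}\cup\{0\}$. Report the estimator $\hat K(\hat a)$ of stage $\hat L$, or the set $\{1/2\}$ if the nearest point is zero. When $\hat L\ne L$, the Hausdorff error is at most

$$2^{-L}+2^{-\hat L}\le3|2^{-L}-2^{-\hat L}|\le6|\hat\ell-2^{-L}|.$$

The root mean square error is therefore $O(n^{-\beta}+n^{-1/2})$. ■

In the lower bounds we may assume that estimators take values in $\Theta_s$, since projecting onto $\Theta_s$ at most doubles the error. The loss is then bounded. When $L\asymp\log n$, replacing $f_{L,a}$ by $f_a^\circ$ therefore changes every risk by $O(n2^{-L^2})$, which is negligible.

**Proof of Theorem 4.1:** We construct a sequence of stages for each norm and apply Lemma B.3. Throughout, $L$ is large.

*Step 1: The common structure.* Let $M=81^L$. For $0\le j<L$ let $\lambda_j=3^{2\beta j}$, and put $S=\sum_j\lambda_j\le3^L/2$. Steps 2 and 3 specify a number $0<\eta\le1/M$ and functions $\phi_{ji}$, for $0\le j<L$ and $1\le i\le M$, with two properties:

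- If all $|c_{ji}|\le1$, then $\sum c_{ji}\phi_{ji}$ is a combination, with coefficients in $[-1,1]$, of disjoint bumps in $(0,1/4)$ of width at most $1/M$.
- For all $c$, we have $\|\sum c_{ji}\phi_{ji}\|\le\eta\sum_j\lambda_j\max_i|c_{ji}|$.

Let $\kappa_{ji}$ be disjoint bumps in $(1/4,1/2)$ of width at most $\eta$, and set

$$\theta_c=\tfrac12+\sum_{j,i}c_{ji}(\phi_{ji}+\kappa_{ji}).$$

Because of the $\kappa_{ji}$, we have $\theta_c\in\Theta_s$ if and only if all $|c_{ji}|\le1$. In that case $\theta_c\in B_L$. Also,

$$\|\theta_c-\theta_{c'}\|\le2\eta\sum_j\lambda_j\max_i|c_{ji}-c'_{ji}|. \tag{8}$$

For $\omega\in\mathbb R^M$, write $|\omega|_1=M^{-1}\sum_i|\omega_i|$ and

$$H(\omega)=\Big\{c\in[-1,1]^M:\frac1M\sum_i\omega_ic_i=\frac14\Big\}.$$

If this set is empty, replace it by $\{0\}$. Whenever $|\omega|_1\ge1/2$, we have in the maximum norm

$$d_H(H(\omega),H(\omega'))\le16\min\{1,|\omega-\omega'|_1\}. \tag{9}$$

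This is trivial if $|\omega-\omega'|_1>1/8$. Otherwise $|\omega'|_1\ge3/8$, and Lemma B.1 applies to both equations with $d=2$ and $r=1/8$.

Steps 2 and 3 also specify an integer vector $t$ of length $N\le LM$, with entries bounded by $3^L$, and weight vectors $\omega_j(t)\in\mathbb R^M$. The entries of $t$ come in groups of size $M$. Under a prior, all entries are independent, and those in a group have a common law $\pi$ with $M\min\pi\ge3^L$.

Call $t$ *admissible* if, in each group, each value $v$ occurs between $M\pi(v)/2$ and $2M\pi(v)$ times. By Chernoff's bound,

$$P(t\text{ is not admissible})\le4L3^L\exp(-3^L/8). \tag{10}$$

Admissible vectors will satisfy $|\omega_j(t)|_1\ge1/2$. Let $\Delta=\eta^{1/(2\beta)}\le1/M$, and define

$$\mathcal A=\{\Delta t:t\text{ admissible}\},\qquad K(\Delta t)=\{\theta_c:c_j\in H(\omega_j(t))\text{ for all }j\},$$

where $c_j=(c_{ji})_i$. We have $3^L\Delta\le N^{-1/2}$, and properties (a) and (b) hold.

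For (c), round each coordinate of $\hat a/\Delta$ to the nearest value in its range. Call the result $\hat t$, and define $\hat K$ by the formula for $K$ with weights $\omega_j(\hat t)$. Each coordinate of $\hat t-t$ satisfies the tail bound in (c) with $\tilde h=2h/\Delta$ in place of $h$. Let $q=\log_34\in(1,3/2)$. We shall verify that, for admissible $t$,

$$\operatorname{rms}\big(|\omega_j(\hat t)-\omega_j(t)|_1\big)\lesssim(\tilde h/3^j)^q\quad\text{whenever }\tilde h\le3^j. \tag{11}$$

Since $q>2\beta$, it then follows from (8) and (9) that

$$\operatorname{rms}\big(d_H(\hat K,K)\big)\lesssim\eta\sum_j3^{2\beta j}\min\{1,(\tilde h/3^j)^q\}\lesssim\eta\tilde h^{2\beta}\lesssim h^{2\beta},$$

which is (c).

*Step 2: The stages for $\|\cdot\|_2$.* Let $N=LM$. Let $\psi_{ji}$ be the bumps on $N$ equal subintervals of $(0,1/4)$. Set $\phi_{ji}=\lambda_j\psi_{ji}/S$ and $\eta=\sqrt M\|\psi_{ji}\|_2/S$. The $\phi_{ji}$ are orthogonal with $\|\phi_{ji}\|_2^2=\eta^2\lambda_j^2/M$, so the two properties of Step 1 hold.

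There are $L$ groups. In group $j$, the entries $t_{ji}$ range over $\{\pm1,\dots,\pm3^j\}$ and have law $\pi_j(v)\propto|v|^{1/2}$. Thus

$$\pi_j(v)\ge\tfrac12|v|^{1/2}3^{-3j/2},\qquad\pi_j(|v|\le u)\lesssim(u/3^j)^{3/2}. \tag{12}$$

Let $\omega_{ji}(t)=\operatorname{sign}(t_{ji})$. A sign error requires $|\hat t_{ji}-t_{ji}|\ge|t_{ji}|$. By Minkowski's inequality and admissibility, the left side of (11) is at most a constant times

$$\sum_v\pi_j(v)e^{-v^2/2\tilde h^2}=\int_0^\infty\pi_j(|v|\le u)\,d\big(1-e^{-u^2/2\tilde h^2}\big)\lesssim(\tilde h/3^j)^{3/2}.$$

This proves (11).

*Step 3: The stages for $\|\cdot\|_\infty$.* Let $N=M$. Index the bumps on $2^LM$ equal subintervals of $(0,1/4)$ as $\psi_{i\sigma}$, with $1\le i\le M$ and $\sigma\in\{-1,1\}^L$. Set $\phi_{ji}=(\lambda_j/S)\sum_\sigma\sigma_j\psi_{i\sigma}$ and $\eta=\|\psi_{i\sigma}\|_\infty/S$. Then

$$\Big\|\sum_{j,i}c_{ji}\phi_{ji}\Big\|_\infty=\eta\max_i\sum_j\lambda_j|c_{ji}|, \tag{13}$$

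and the two properties of Step 1 hold.

There is a single group, so the same entry $t_i$ affects all scales $j$. The entries range over $\{0,\dots,3^L-1\}$. Under $\pi$, their $L$ ternary digits are independent and equal $0,1,2$ with probabilities $1/4,1/2,1/4$. This is a discrete version of the doubling measure of Kahane (1969), and $\min\pi=4^{-L}$.

A *$j$-cell* is a set of $3^j$ consecutive values on which $\lfloor v/3^j\rfloor$ is constant. Write $C_j(v)$ for the cell containing $v$, and define

$$G_j(v)=(-1)^{\lfloor v/3^j\rfloor}\frac{3^{j-L}}{\pi(C_j(v))},\qquad\omega_{ji}(t)=G_j(t_i).$$

The measure $\pi|G_j|$ is a probability. Hence $|\omega_j(t)|_1\ge1/2$ for admissible $t$.

We need two facts about $\pi$. First, adjacent $j$-cells have masses within a factor of two. Indeed, adding one to a cell index turns trailing digits 2 into digits 0, which have the same probability, and changes one other digit. Therefore

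$$|G_j(v')|\le2^{1+|v-v'|/3^j}|G_j(v)|. \tag{14}$$

Second, let $D_j(v)\ge1$ be the distance from $v$ to the nearest integer outside $C_j(v)$. If $D_j(v)\le3^l$ with $0\le l\le j$, then the digits of $v$ in positions $l,\dots,j-1$ are all 0 or all 2. Under $\pi|G_j|$ these digits keep their original law, so the event has probability at most $2\cdot4^{l-j}$. Consequently,

$$\sum_v\pi(v)|G_j(v)|1\{D_j(v)\le u\}\le8(u/3^j)^q\quad\text{for all }u>0. \tag{15}$$

Let $e_i=|\hat t_i-t_i|$. By (14),

$$|G_j(\hat t_i)-G_j(t_i)|\le|G_j(t_i)|\big(1+2^{1+e_i/3^j}\big)1\{e_i\ge D_j(t_i)\}.$$

When $\tilde h\le3^j$, the factor in parentheses has a bounded fourth moment. By the Cauchy–Schwarz inequality, the left side has root mean square $O(|G_j(t_i)|e^{-D_j(t_i)^2/4\tilde h^2})$. Average over $i$ using Minkowski's inequality and admissibility. Integrating (15) as in Step 2 then gives (11).

In both constructions $\Delta=\Delta_L\le81^{-L}$, and $\Delta_{L+1}/\Delta_L$ is bounded away from zero. Now fix $n$ and a selection. For admissible $t$, write the selected element as $\theta_{c(t)}$. For all other $t$, put $c(t)=0$. By the definition of $H$ and (10), under the prior

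$$\frac1M\sum_iE[\omega_{ji}(t)c_{ji}(t)]=\tfrac14P(t\text{ is admissible})\ge\tfrac15\quad\text{for every }j. \tag{16}$$

*Step 4: The bound for $\|\cdot\|_2$.* Take the first $L$ with $n\Delta_L^2\le1$. Then $L\asymp\log n$ and $\eta\asymp n^{-\beta}$. By (10), the maximal mean squared error of an estimator $\hat\theta$ is, up to a negligible term, at least its Bayes risk for $\theta_{c(t)}$ with data drawn from $f^\circ_{\Delta t}$.

Put $\hat c_{ji}=\langle\hat\theta,\phi_{ji}\rangle/\|\phi_{ji}\|_2^2$. By Bessel's inequality, the Bayes risk is at least

$$\eta^2\sum_j\frac{\lambda_j^2}M\sum_iE(\hat c_{ji}-c_{ji}(t))^2. \tag{17}$$

Fix $(j,i)$ and condition on all other entries of $t$. Let $x_v$ be the value of $c_{ji}(t)$ when $t_{ji}=v$. For consecutive values $v,v'$, including the pair $-1,1$, put $\pi_{vv'}=\min\{\pi_j(v),\pi_j(v')\}$. By (12), $\sum\pi_{vv'}^{-1}\le12\cdot9^j$.

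Lemma B.2 applies to each consecutive pair, and each value belongs to at most two pairs. The conditional mean squared error of $\hat c_{ji}$ is therefore at least

$$\frac1{16}\sum\pi_{vv'}(x_v-x_{v'})^2\ge\frac{(\max_vx_v-\min_vx_v)^2}{192\cdot9^j}\ge\frac{\big(\sum_v\pi_j(v)\operatorname{sign}(v)x_v\big)^2}{48\cdot9^j}.$$

The first inequality is Cauchy–Schwarz, and the second uses the symmetry of $\pi_j$. Average over the other entries and over $i$, and apply Jensen's inequality and (16). This shows that (17) is at least a constant times

$$\eta^2\sum_{j<L}3^{(4\beta-2)j}.$$

This quantity has order $n^{-2\beta}$ if $\beta<1/2$, and order $\log n/n$ if $\beta=1/2$.

*Step 5: The bound for $\|\cdot\|_\infty$.* Take the first $L$ with $n\Delta_L^2\le L$. Then $L\asymp\log n$ and $\eta\asymp(\log n/n)^\beta$. Let $\Lambda=\sum_{j<L}3^{(2\beta-1)j}\ge1$, so that $\eta\Lambda\asymp\rho_n$.

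Define

$$\bar c_j(v)=\frac1M\sum_iE[c_{ji}(t)|t_i=v],\qquad\operatorname{TV}_j=\sum_{v<3^L-1}|\bar c_j(v+1)-\bar c_j(v)|.$$

By (16), the alternating sum of the $\pi$-averages of $\bar c_j$ over the $j$-cells is at least $3^{L-j}/5$. Pairing consecutive cells, with one left over, bounds the same sum by $\operatorname{TV}_j+1$. Since $S=o(3^L\Lambda)$,

$$\sum_j\lambda_j\operatorname{TV}_j\ge3^L\Lambda/5-S\ge3^L\Lambda/6.$$

Hence there is a value $v$ with $\sum_j\lambda_j|\bar c_j(v+1)-\bar c_j(v)|\ge\Lambda/6$.

When $t_i=v$, let $t^i$ be $t$ with that entry raised to $v+1$, and set

$$\Gamma_i(t)=\sum_j\lambda_j|c_{ji}(t^i)-c_{ji}(t)|\le2S\le3^L.$$

The entries of $t$ are independent, so $M^{-1}\sum_iE[\Gamma_i|t_i=v]\ge\Lambda/6$. It follows that

$$\frac1M\sum_iP(\Gamma_i\ge\Lambda/12\,|\,t_i=v)\ge3^{-L}/12.$$

Let $\mathcal I(t)$ be the set of $i$ for which $t_i=v$, $\Gamma_i(t)\ge\Lambda/12$, and both $t$ and $t^i$ are admissible. Using $\min\pi=4^{-L}$ and (10), for large $L$

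$$E|\mathcal I(t)|\ge M4^{-L}\big\{3^{-L}/12-2\cdot4^LP(t\text{ is not admissible})\big\}\ge3^L.$$

Fix $t$ with $|\mathcal I(t)|\ge3^L$. By (13), and since the $\kappa_{ji}$ vanish on $(0,1/4)$,

$$\|\theta_{c(t^i)}-\theta_{c(t)}\|_\infty\ge\eta\Lambda/12\quad\text{for all }i\in\mathcal I(t).$$

Compare the law of the sample under $f^\circ_{\Delta t}$ with the uniform mixture of its laws under $f^\circ_{\Delta t^i}$, $i\in\mathcal I(t)$. The differences $d_i=f^\circ_{\Delta t^i}-f^\circ_{\Delta t}$ have disjoint supports, and $\int d_i^2/f^\circ_{\Delta t}\le\Delta^2$. The chi-squared divergence is therefore

$$\frac1{|\mathcal I(t)|^2}\sum_{i,i'}\Big(1+\int\frac{d_id_{i'}}{f^\circ_{\Delta t}}\Big)^n-1\le\frac{e^{n\Delta^2}}{|\mathcal I(t)|}\le(e/3)^L\to0.$$

Consider the event $\{\|\hat\theta-\theta_{c(t)}\|_\infty<\eta\Lambda/24\}$. Either it has probability at most $1/2$ under $t$, or it has probability at least $1/3$ under some $t^i$. In both cases, the error under some admissible parameter is at least $\eta\Lambda/24$ with probability at least $1/3$. Since $\eta\Lambda\asymp\rho_n$, the theorem follows. ■

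**Proof of Theorem 4.2:** *Part (i).* Let $x$ and $x'$ be the minimum norm points of $\Theta_0$ and $\hat\Theta_n$, and let $d$ be the $L^2$ Hausdorff distance between these sets. The midpoint $y$ of $x$ and $x'$ is within $d/2$ of each set. Thus $\|x\|_2$ and $\|x'\|_2$ are at most $\|y\|_2+d/2$. All three norms are at most one, so

$$\tfrac14\|x-x'\|_2^2=\tfrac12(\|x\|_2^2+\|x'\|_2^2)-\|y\|_2^2\le d.$$

Taking expectations gives the $L^2$ rate.

For $u\in\Theta_s-\Theta_s$ and $0<w\le1$, Taylor's theorem and equivalence of norms on polynomials give $\|u\|_\infty\lesssim w^{-1/2}\|u\|_2+w^s$. Hence $\|u\|_\infty\lesssim\|u\|_2^{2s/(2s+1)}$, and Jensen's inequality gives the second rate.

*Part (ii), Step 1: The sets.* Fix a smooth function $\bar\theta\ge1/2$ with $|\bar\theta^{(s)}|\le1/2$. Require that it equal one on $[0,1/2]$, decrease strictly on $[1/2,3/4]$, and be constant on $[3/4,1]$. Let $\nu=\int\bar\theta$.

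For small dyadic $w$, let $\psi_w$ be the bump on $(3/4,3/4+w)$, and put $\delta=\|\psi_w\|_2$. For $t\in\{0,1\}$, define $\theta^t=\bar\theta+t\psi_w\in\Theta_s$ and

$$\zeta_1=\theta^0+1_{(0,1/4)},\qquad\zeta_2=\theta^1+1_{(1/4,1/2)},\qquad g_j=\zeta_j-\langle\zeta_j,\theta^t\rangle/\nu.$$

The bump $\psi_w$ is orthogonal to $1$, to $\bar\theta$ and to both indicators. Thus $g_1$ does not depend on $(w,t)$, and changing $t$ shifts $g_2$ by the constant $\delta^2/\nu$. Let $K_{w,t}$ be the zero set in $\Theta_s$ of

$$F_{w,t}(\theta)=\Big(\int\theta-\nu,\ \langle\theta,g_1\rangle,\ \langle\theta,g_2\rangle\Big).$$

This set contains $\theta^t$, and every $\theta\in K_{w,t}$ satisfies $\langle\theta-\theta^t,\zeta_{t+1}\rangle=0$. Writing $I$ for the interval in the definition of $\zeta_{t+1}$, we obtain

$$\langle\theta-\theta^t,\theta^t\rangle=\int_I(1-\theta)\ge0.$$

Hence $\theta^t$ is the minimum norm element of $K_{w,t}$.

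*Step 2: The Slater condition.* Let $F_0$ be the map obtained by replacing $\psi_w$ with zero. Suppose zero is not an interior point of the convex set $F_0(\Theta_s)$. Then, for some $(\alpha_0,\alpha_1,\alpha_2)\ne0$, the function

$$\zeta=\alpha_0+(\alpha_1+\alpha_2)\bar\theta+\alpha_11_{(0,1/4)}+\alpha_21_{(1/4,1/2)}$$

satisfies $\langle\zeta,\theta-\bar\theta\rangle\le0$ for all $\theta\in\Theta_s$.

Small smooth perturbations of $\bar\theta$ with compact support in $(1/2,1)$ are feasible with either sign. They force $\zeta=0$ on that interval, so $\alpha_0=0$ and $\alpha_1+\alpha_2=0$. Small nonpositive perturbations in $(0,1/4)$ and in $(1/4,1/2)$ then force $\alpha_1,\alpha_2\ge0$. All three coefficients therefore vanish, a contradiction.

As $w\to0$, $F_{w,t}\to F_0$ uniformly on $\Theta_s$. Comparing support functions shows that the compact convex sets $F_{w,t}(\Theta_s)$ contain a fixed ball about zero for all small $w$. We retain only such $w$.

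*Step 3: The model.* For a small constant $c>0$, let

$$f_{w,t}(x,z)=1+c\Big[p_1(x)g_1(z)+\delta^{1/\beta-2}p_2(x)g_2(z)+1\{\beta<\tfrac12\}\big(\delta p_3(x)+t\delta^{1/\beta}p_4(x)\big)g_1(z)\Big].$$

Its identified set is $K_{w,t}$. If $\beta=1/2$, Step 2 places these laws in $\mathcal R(2,r,\nu)$ for some $r>0$, and Proposition 3.1 gives Assumption 3.2.

If $\beta<1/2$, let the model consist of these laws, and put $u=(\delta,t\delta^{1/\beta})$. Distinct values of $\delta$ differ by a factor of at least two. Lemma B.1 therefore gives, in the supremum norm,

$$d_H(K_{w,t},K_{w',t'})\lesssim\|\psi_w-\psi_{w'}\|_2+|t\delta^2-t'\delta'^2|\lesssim|u-u'|^{2\beta}.$$

The vector $u$ is a fixed multiple of the mean of $(p_3(X)g_1(Z),p_4(X)g_1(Z))$. Choose the parameter whose $u$ is closest to the sample analogue, to within $n^{-1/2}$, and report its set. This estimator satisfies Assumption 3.2.

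*Step 4: The bound.* We have $\|f_{w,1}-f_{w,0}\|_2\lesssim\delta^{1/\beta}$. We may therefore choose $w$ with $\delta\asymp n^{-\beta/2}$ so that Lemma B.2 applies to this pair. The two minimum norm elements differ by $\psi_w$. Since $\|\psi_w\|_2=\delta$ and $\|\psi_w\|_\infty\asymp\delta^{2s/(2s+1)}$, both lower bounds follow. ■

**Proof of Proposition 4.1:** At stage $L$, let $N=M=2^L$. Let $\psi_i$ be the bumps on $M$ equal subintervals of $(0,1/4)$, and let $\eta\asymp M^{-s}$ be their height.

Let $\mathcal A$ contain the vectors with $|a_i|=A\equiv\eta^{1/(2\beta)}$ for all $i$, except that one coordinate may have $|a_i|=A'\equiv(\eta/M)^{1/(2\beta)}$. With $H$ as in the proof of Theorem 4.1, put

$$K(a)=\Big\{\tfrac12+\sum_ic_i\psi_i:c\in H(\operatorname{sign}a)\Big\}.$$

By (9), plugging in the signs of $\hat a$ gives a root mean square Hausdorff error in the supremum norm of at most a constant times

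$$\eta e^{-A^2/2h^2}+(\eta/M)e^{-A'^2/2h^2}\lesssim h^{2\beta}.$$

Hence Lemma B.3 applies.

A selection $\mathcal S(\Theta_0)$ has coefficients $c(\omega)$ that depend only on $\omega=\operatorname{sign}a$. Let $\omega$ be uniform on $\{-1,1\}^M$, and let $\omega^i$ be $\omega$ with its $i$th sign reversed. Then

$$\frac1M\sum_iE\big[\omega_i\{c_i(\omega)-c_i(\omega^i)\}\big]=\frac2M\sum_iE[\omega_ic_i(\omega)]=\frac12.$$

So $|c_i(\omega)-c_i(\omega^i)|\ge1/2$ for some $\omega$ and $i$.

Take the first $L$ with $A'\le n^{-1/2}$, so that $M\asymp n^{\beta/(s+1)}$. Apply Lemma B.2 to the two parameters that have signs $\omega$ and $\omega^i$ and that both have $|a_i|=A'$. The risk is at least a constant times $\|\psi_i\|$. This has order $M^{-s-1/2}$ in $L^2$ and order $M^{-s}$ in the supremum norm. ■

**Proof of Theorem 5.1:** *Part (i).* Use the two laws from Step 4 of the proof of Theorem 4.2, with $\beta=1/2$ and $\delta\asymp n^{-1/4}$. Under both laws the functional and $\bar m_P$ are zero. The two remainders $R^0$ and $R^1$, viewed as functions of the sample, satisfy

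$$R^0-R^1=\frac1{\sqrt n}\sum_i\psi_w(Z_i)Y_i.$$

Since $\|\psi_w\|_\infty/(\delta\sqrt n)\asymp(nw)^{-1/2}\to0$, the ratio $(R^0-R^1)/\delta$ is asymptotically standard normal under either law. For a small $c'>0$ and large $n$, the event $\{|R^0-R^1|\ge2c'\delta\}$ therefore has probability at least $7/8$. The overlap bound in Lemma B.2 then gives

$$P_0(|R^0|\ge c'\delta)+P_1(|R^1|\ge c'\delta)\ge1/8.$$

*Part (ii).* Write $p=(p_0,\dots,p_J)'$ and $\bar m_P=\gamma'p$. The form of $f$ gives $E[Y-\bar m_P(X)|Z]=0$. Since $\nu$ is constant, $\langle\nu,\bar m_P\rangle=\langle\nu,m_0\rangle$. The Slater condition implies

$$\sup_{\theta\in\Theta_s}|E[\theta(Z)\lambda'p(X)]|\ge r|\lambda|\quad\text{for all }\lambda\in\mathbb R^{J+1}. \tag{18}$$

In particular, $|\gamma|\le1/r$.

Let $\hat\gamma$ minimize $\sup_{\Theta_s}|n^{-1}\sum_i\theta(Z_i)(Y_i-\lambda'p(X_i))|$ over $|\lambda|\le1/r$. By (7), as in the proof of Proposition 3.1, these sample means are uniformly within $O_p(n^{-1/2})$ of their expectations. Hence (18) gives $|\hat\gamma-\gamma|=O_p(n^{-1/2})$ uniformly in $P$.

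Split the sample in half. Let $T_n$ be the average over all observations of

$$\langle\nu,\hat m\rangle+\hat\theta(Z_i)\{Y_i-\hat m(X_i)\},$$

where $\hat m=\hat\gamma'p$ and the recursive estimator $\hat\theta$ are computed on the half that does not contain observation $i$. From each summand subtract $\langle\nu,m_0\rangle+\theta^*(Z_i)\{Y_i-\bar m_P(X_i)\}$. Since $\theta^*$ solves (2), the difference has conditional mean, given the other half,

$$-E\big[(\hat\theta-\theta^*)(Z)\,(\hat m-\bar m_P)(X)\big]=O\big(\|\hat\theta-\theta^*\|_2|\hat\gamma-\gamma|\big).$$

Its conditional variance is $O(\|\hat\theta-\theta^*\|_2^2+|\hat\gamma-\gamma|^2)$. Chebyshev's inequality on each half, together with Theorem 3.1 and Proposition 3.1, gives the result. ■

## References

Ahn, K., P. Jain, Z. Ji, S. Kale, P. Netrapalli, and G. Shamir, 2022, Reproducibility in optimization: Theoretical framework and limits, arXiv:2202.04598.

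Attouch, H., and R. Wets, 1993, Quantitative stability of variational systems II: A framework for nonlinear conditioning, *SIAM Journal on Optimization* 3.

Babii, A., and J.-P. Florens, 2017, Is completeness necessary? Estimation in nonidentified linear models, arXiv:1709.03473.

Bennett, A., N. Kallus, X. Mao, W. Newey, V. Syrgkanis, and M. Uehara, 2022, Inference on strongly identified functionals of weakly identified functions, arXiv:2208.08291.

Bennett, A., N. Kallus, X. Mao, W. Newey, V. Syrgkanis, and M. Uehara, 2023a, Minimax instrumental variable regression and $L_2$ convergence guarantees without identification or closedness, arXiv:2302.05404.

Bennett, A., N. Kallus, X. Mao, W. Newey, V. Syrgkanis, and M. Uehara, 2023b, Source condition double robust inference on functionals of inverse problems, arXiv:2307.13793.

Breiman, L., 1996, Bagging predictors, *Machine Learning* 24.

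Chernozhukov, V., H. Hong, and E. Tamer, 2007, Estimation and confidence regions for parameter sets in econometric models, *Econometrica* 75.

Dümbgen, L., S. van de Geer, M. Veraar, and J. Wellner, 2010, Nemirovski's inequalities revisited, *American Mathematical Monthly* 117.

Florens, J.-P., J. Johannes, and S. Van Bellegem, 2011, Identification and estimation by penalization in nonparametric instrumental regression, *Econometric Theory* 27.

Giles, M., 2008, Multilevel Monte Carlo path simulation, *Operations Research* 56.

Graham, E., and A. Rotnitzky, 2026, On local inference for functionals of ill-posed inverse problems, arXiv:2610.19350.

Kahane, J.-P., 1969, Trois notes sur les ensembles parfaits linéaires, *L'Enseignement Mathématique* 15.

Moreau, J.-J., 1977, Evolution problem associated with a moving convex set in a Hilbert space, *Journal of Differential Equations* 26.

Przesławski, K., and D. Yost, 1989, Continuity properties of selectors and Michael's theorem, *Michigan Mathematical Journal* 36.

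Robinson, S., 1975, An application of error bounds for convex programming in a linear space, *SIAM Journal on Control* 13.

Santos, A., 2011, Instrumental variable methods for recovering continuous linear functionals, *Journal of Econometrics* 161.

Tsybakov, A., 2009, *Introduction to Nonparametric Estimation*, Springer.

Vitale, R., 1985, The Steiner point in infinite dimensions, *Israel Journal of Mathematics* 52.
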